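# The cost of a zero initial output in deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The antisymmetrical initialization (ASI) trick of Zhang, Xu, Luo and Ma sets the initial output of a deep neural network to zero and preserves its neural tangent kernel (NTK), at the price of doubling the network. We determine how far this price can be lowered. For a tanh network with $M$ parameters, every trick with these two properties needs $2M-1$ parameters, whatever model it uses. For deep ReLU networks of width $m$, it needs $(2-32/m)M$. Among tanh networks on arbitrary acyclic graphs, ASI is the only construction of minimum size. We then fix the architecture and ask how large the rank of the NTK can be at zero output. With equal hidden widths, ASI retains a quarter of the rank. For tanh we compute the optimum exactly, and it is asymptotically one half. For ReLU we construct a *braided* initialization that retains a fraction $1-O(m^{-1/2})$, and we show that this rate is sharp for two hidden layers and scalar input.

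## 1 Introduction

A randomly initialized deep neural network (DNN) starts training from a random function. In the NTK regime (Jacot et al., 2018), part of this function survives training. Zhang et al. (2020) quantified the resulting generalization error and removed it with the ASI trick, which replaces a network $h(x,\theta)$ by

$$\tfrac{\sqrt2}{2}\,h(x,\theta_1)-\tfrac{\sqrt2}{2}\,h(x,\theta_2),\qquad \theta_1(0)=\theta_2(0)=\theta .$$

The new model has zero output and the same kernel as $h$, but it is twice as large. In this work we ask whether that cost is necessary.

The question has two forms. One may keep the kernel and look for a smaller model. One may also keep the architecture and look for the richest kernel compatible with zero output. We measure richness by the rank of the kernel, which is the largest number of inputs on which the linearized network can fit arbitrary labels. The convergence theorem of Zhang et al. (2020) requires this rank to be at least the sample size.

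Technically, the lower bounds use a dimension count and the poles of tanh. The ReLU construction uses the fact that a piecewise linear neuron can be cancelled by different partners on different parts of the domain.

We obtain four results.

i) ASI has the minimum number of parameters among all models that reproduce the kernel with zero output. For tanh this is exact once the two output biases are merged. For ReLU it holds up to a factor $1+O(1/m)$ (Theorem 1).

ii) For almost every deep tanh network, ASI is the unique minimizer among tanh networks of any depth and connectivity (Theorem 2).

iii) We find the largest rank of a zero-output tanh network for all depths and widths. For equal widths it is asymptotically half the number of parameters, twice what ASI retains (Theorem 3).

iv) Deep ReLU networks admit zero-output initializations of almost full rank. For two hidden layers and scalar input, the smallest possible rank deficiency has order exactly $m^{3/2}$ (Theorem 4).

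## 2 Related works

Chizat and Bach (2018) obtain zero output by duplicating the last hidden layer. Zhang et al. (2020) showed that this "doubling trick" erases the kernel of the earlier layers, whereas ASI preserves it. Subtracting a frozen copy of the network also preserves it (Chizat et al., 2019). Chen et al. (2024) showed that a nonzero random output limits the learning rate of wide ReLU networks to $n^{-3/(d+3)}$ on noisy data. Munteanu et al. (2022) bound the width that paired initializations need for training, and Ziyin et al. (2024) show that symmetric parameter states lower the rank. We know of no earlier lower bound that covers all ways of cancelling the output.

For tanh networks, the function determines the parameters under mild conditions (Sussmann, 1992; Fefferman, 1994; Vlačić and Bölcskei, 2021). Fukumizu (1996) characterized full rank for one hidden layer, and Grohs and Trödler (2026) did so for every depth. These results imply that a zero-output tanh network has rank below $M$, but they do not give the deficiency. Our use of poles comes from this literature. We combine it with a theorem of Ax (1971) to handle products of neurons.

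For ReLU networks, Grillo and Montúfar (2026) determine the largest rank when the output is unconstrained. Zhang et al. (2024) study the *smallest* rank among parameters representing a given function. We need the *largest* rank among those representing zero. Our device for carrying the input and a running sum through a ReLU network is adapted from Daubechies et al. (2022). Reading parameters from the positions of kinks is the approach of Rolnick and Kording (2020).

## 3 Preliminary

### 3.1 Notations

The domain $\Omega\subset\mathbb R^d$ is a compact box with nonempty interior. The network $h(x,\theta)$ is fully connected, with $L$ hidden layers of widths $m_1,\dots,m_L$ and a scalar linear output. Every hidden neuron and the output have a bias. There are $N$ hidden neurons and $M$ parameters. We write $\sigma(z)=\max(z,0)$.

For a hidden neuron $v$, let $z_v$ be its preactivation and $a_v$ its activation. Its backpropagated signals are $g_v=\partial h/\partial a_v$ and $\delta_v=\partial h/\partial z_v$. All four are functions of $x$. The weight from $p$ to $v$ is $W_{vp}$, and the output weights are $\omega_v$.

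The derivative of $h$ with respect to the bias of $v$ is $\delta_v$, and with respect to $W_{vp}$ it is $\delta_va_p$. Here $a_p=x_p$ at an input node and $\delta=1$ at the output node.

### 3.2 Kernel, tangent space and rank

A *model* is any function $G(x,\Theta)$ with $\Theta\in\mathbb R^{M'}$. We call $\Theta$ *admissible* if, for $x$ in an open dense subset of $\Omega$, the function $G(x,\cdot)$ is differentiable at $\Theta$ with gradient continuous in $x$. We identify functions that agree on an open dense set. All tanh parameters are admissible, and so is an open dense set of ReLU parameters.

The *tangent space* $T_\Theta$ is the span of the functions $\partial_{\Theta_i}G(\cdot,\Theta)$. Its dimension is the *rank* at $\Theta$. For a positive semidefinite matrix $P$, the kernel is

$$k^G_\Theta(x,x')=\nabla_\Theta G(x,\Theta)^\top P\,\nabla_\Theta G(x',\Theta).$$

The matrix $P$ allows unequal learning rates and frozen or tied parameters. The reproducing kernel Hilbert space is contained in $T_\Theta$, with equality when $P$ is definite. For $h$ we take $P=I$ and write $k_\theta$ and $T_\theta$.

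### 3.3 Tanh networks on graphs

A *graph network* is a tanh network on a finite directed acyclic graph, with $d$ input nodes and one linear output node. It has one weight per edge and one bias per non-input node.

Functions are *rationally independent* if no nontrivial rational combination of them is constant. A parameter $\theta$ of the fully connected tanh network is *generic* if all its weights are nonzero and the $z_v$ are rationally independent. Almost every $\theta$ is generic (Lemma 3).

We use the following case of Theorem 3 of Ax (1971).

**Ax's theorem.** *If $y_1,\dots,y_q$ are rationally independent real analytic functions on $\mathbb R^d$, then the field $\mathbb C(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})$ has transcendence degree at least $q+\operatorname{rank}(\partial y_i/\partial x_j)$ over $\mathbb C$. The rank is the generic rank.*

## 4 Lower bound for every zero-output trick

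**Definition.** A *zero-output trick of size $M'$* for $h$ consists of a model $G$ with $M'$ parameters, a fixed matrix $P\succeq0$, and a $C^1$ map $\theta\mapsto\Theta(\theta)$. The map is defined on an open dense set of admissible parameters, takes admissible values, and satisfies

$$G(\cdot,\Theta(\theta))=0\ \text{ on }\Omega,\qquad k^G_{\Theta(\theta)}=k_\theta .$$

The model $G$ need not be a neural network. Both ASI and subtraction of a frozen copy are tricks of size $2M$.

**Theorem 1.**

*(a) For a tanh network of any depth and widths, the minimum size of a zero-output trick is $2M-1$. The lower bound holds even if the trick is defined only on a nonempty open set.*

*(b) For a ReLU network with $L\ge2$ hidden layers of width $m\ge17$ and any input dimension, every zero-output trick has size at least $(2-32/m)M$.*

The proof is in Appendix C. The new parameters must record $\theta$, because the kernel depends on it. The directions that record $\theta$ keep the output at zero, so they contribute nothing to the tangent space. A second set of directions must supply the rank.

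The $C^1$ requirement costs nothing for the usual architectures. Suppose that $G$ is built from arithmetic operations, exponentials, logarithms and maxima, and that a suitable $\Theta$ exists for almost every $\theta$. The set of suitable pairs $(\theta,\Theta)$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). Definable choice and $C^1$ cell decomposition (van den Dries, 1998) then give a selection that is $C^1$ on an open dense set.

## 5 Uniqueness of the ASI trick

In Theorem 1 the model is chosen before $\theta$. We now allow the architecture and the learning rates to be designed for one particular $\theta$. We only require the new network to be able to learn, in the NTK regime, every function in $T_\theta$.

**Theorem 2.** *Let $\theta$ be a generic parameter of a fully connected tanh network. Suppose that a graph network has zero output and that its tangent space contains $T_\theta$. Then it has at least $2N$ hidden neurons and at least $2M-1$ parameters.*

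*If $L\ge2$ and it has exactly $2M-1$ parameters, then up to relabeling and sign changes of neurons it is $c\,h(x,\theta)-c\,h(x,\theta)$ for some $c>0$. The two copies share only the input nodes and the output node.*

The proof is in Appendix D. Skip connections, extra depth and tied weights therefore save nothing. At minimum size, even rewiring edges between the two copies loses part of the tangent space, unless the rewiring is a relabeling.

## 6 Impact of zero initial output in a fixed architecture

### 6.1 Tanh networks

The *rank of layer $l$* is the dimension spanned by the derivatives with respect to its incoming weights and biases.

**Theorem 3.** *The largest rank of a fully connected tanh network with zero output is the maximum of*

$$1+\sum_{l=1}^{L+1}c_{l-1}r_l+\sum_{l=1}^{L}\min(r_l,\ c_lr_{l+1})\tag{1}$$

*over nonnegative integers with $c_0=d$, $r_{L+1}=1$ and, for $1\le l\le L$,*

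$$c_l+r_l\le m_l,\qquad r_l\le(c_l+1)r_{l+1},\qquad c_l=0\text{ if }c_{l-1}=0.\tag{2}$$

*The possible lists of layer ranks at zero output are exactly the lists $\big(r_l(c_{l-1}+1)\big)_l$ allowed by (2).*

Here $c_l$ counts the independent features that layer $l$ sends forward, and $r_l$ counts its independent backward signals. At zero output the two must share the $m_l$ neurons.

**Corollary 1.** *Fix $d$ and $L\ge2$, and let all hidden widths equal $m\to\infty$. Among tanh networks with zero output:*

*(a) the largest rank is $M/2+O(m^{3/2})$;*

*(b) the largest possible value of the smallest rank among layers $2,\dots,L$ is*

$$\frac{m^2}{4\cos^2(\pi/2L)}+O(m).$$

Both proofs are in Appendix E. ASI fits into this architecture as two copies of width $m/2$. The copies have equal activations and opposite backward signals. Each of layers $2,\dots,L$ therefore has rank $m^2/4+O(m)$, even if the weights between the copies are trained. So the total rank of ASI can be doubled, and no more. If every layer must keep an equal share, ASI is optimal up to a factor $1+O(L^{-2})$.

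The lost rank affects training. Take $M$ inputs drawn independently and uniformly from $\Omega$, with independent standard Gaussian labels. At a generic initialization, the linearized network fits these labels exactly with probability one. At a zero-output initialization chosen independently of the labels, all its predictions lie in a subspace of dimension at most $(1/2+o(1))M$. Its expected mean squared training error is therefore at least $1/2-o(1)$, for every loss and training time.

### 6.2 ReLU networks and braided initialization

**Theorem 4.**

*(a) There is an absolute constant $C$ with the following property. Every ReLU architecture with $L\ge2$ hidden layers of width $m\ge12$, in any input dimension, has an admissible parameter with zero output and rank at least $(1-C/\sqrt m)M$.*

*(b) For $d=1$ and $L=2$, every admissible parameter with zero output has rank at most $M-m^{3/2}/8+6m$.*

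The proof is in Appendix F. Without the constraint on the output, the architecture in (b) attains rank $M-O(m)$ (Appendix C). The deficiency of order $m^{3/2}$ is thus caused by the zero output.

In the construction, half of the neurons of a layer contribute with sign $+$ and half with sign $-$. On each interval of a partition, the two halves use the same collection of line segments as preactivations, so their contributions cancel. However, the halves join these segments into continuous functions in different ways. Every neuron changes partner at every knot, and few perturbations preserve all the cancellations.

The table compares the limiting values of rank$/M$, for equal widths $m\to\infty$ and fixed $d$ and $L\ge2$.

| Zero-output initialization | Limit of rank$/M$ |
|---|---|
| Doubling trick | at most $1/(2L-2)$ |
| ASI with two copies of width $m/2$ | at most $1/4$ |
| Best possible for tanh | $1/2$ |
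| Best possible for ReLU | $1$ |

## 7 Discussion

When the kernel must be preserved, the factor two in ASI is necessary. When only the architecture is fixed, ASI can be improved, and the extent depends on the activation. Tanh neurons cancel only against exact copies, whereas deep ReLU neurons can cancel piece by piece.

These results concern exactly zero outputs and kernels at finite width. They do not exclude cheaper approximations of the infinite-width kernel. They also concern rank rather than eigenvalues, and we make no claim about the test error of the braided initialization.

Theorem 1(b) applies to tricks that work for almost every $\theta$, and its proof uses one explicit open set of parameters. Whether the same bound holds near a typical Gaussian draw of a ReLU network remains open, as does a ReLU analogue of Theorem 2.

# Appendix

## A Lemmas for tanh networks

All functions in this section are analytic, so identities on $\Omega$ hold on $\mathbb R^d$. Fix finitely many graph networks. Let $V$ be the rational span of $x_1,\dots,x_d$ and all their preactivations. Write $s_v=1-a_v^2$, so that $\delta_v=s_vg_v$.

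**Lemma 1.** *If $y_1,\dots,y_q\in V$ are rationally independent, then $x_1,\dots,x_d,e^{y_1},\dots,e^{y_q}$ are algebraically independent over $\mathbb C$.*

*Proof.* We may extend the $y_i$ to a basis of $V$ modulo constants. Their Jacobian then has rank $d$. Each $e^{2z_v}$, and hence each $a_v$, is algebraic over $\mathbb C(e^y)$. Each preactivation is affine in $x$ and the activations, so each $y_i$ is algebraic over $\mathbb C(x,e^y)$. By Ax's theorem, this field has transcendence degree at least $q+d$. ∎

The next lemma is close to results of Vlačić and Bölcskei (2021) and Grohs and Trödler (2026). Its one-variable step is the standard pole argument, as in Bioli et al. (2026).

**Lemma 2.** *Let $z_1,\dots,z_p$ be nonconstant preactivations that are distinct up to sign. Then $1$, the $x_j$, the $\tanh z_i$ and the $\operatorname{sech}^2z_i$ are linearly independent.*

*Proof.* Choose a basis $y$ of $V$ modulo constants such that $z_i=\lambda_i(y)+\beta_i$, where each $2\lambda_i$ is a nonzero integer linear form. A linear relation is a rational identity in $x$ and $e^y$. By Lemma 1 it holds with $x$ and $y$ as independent variables. Hence the coefficients of the $x_j$ vanish.

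Restrict $y$ to a generic line through the origin, and change signs where needed. This gives a relation among $1$, $\tanh(\alpha_is+\beta_i)$ and $\operatorname{sech}^2(\alpha_is+\beta_i)$, with $\alpha_i>0$ and distinct pairs $(\alpha_i,\beta_i)$.

Suppose some index occurs with a nonzero coefficient, and take one with $\alpha_i$ largest. No other occurring index has a pole at $(-\beta_i+\sqrt{-1}\,\pi/2)/\alpha_i$. At that point the two functions with index $i$ have poles of orders one and two. So both their coefficients vanish, a contradiction. ∎

**Lemma 3.** *Almost every $\theta$ is generic. For generic $\theta$, the $x_j$ and the $a_v$ are algebraically independent, each $g_v$ is a nonzero polynomial in the activations of later layers, and the rank is $M$.*

The statement on the rank is a special case of Theorem 1.3 of Grohs and Trödler (2026).

*Proof.* Fix $x,x'$ differing in every coordinate, and a nonzero rational vector $(q_v)$. The function $\sum_vq_v(z_v(x)-z_v(x'))$ is analytic in $\theta$. Take $v$ in the latest layer with $q_v\neq0$. The derivative with respect to $W_{vp}$ is $q_v(a_p(x)-a_p(x'))$, which is not identically zero. So the zero set of the function is null, and the first claim follows by a countable union.

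Algebraic independence follows from Lemma 1. The signal $g_v$ is a sum over paths from $v$ to the output. Each path contributes a nonzero product of weights times its own product of factors $s_w$. Hence $g_v\ne0$.

Consider a relation $\sum_v\delta_v\ell_v+\ell_{\rm out}=0$, where each $\ell$ is affine in the activations of the preceding layer. If some $\ell_v\neq0$, take such a $v$ in the earliest layer. The coefficient of $a_v^2$ is then $-g_v\ell_v\ne0$. Thus all $\ell_v$ vanish, and so does $\ell_{\rm out}$. ∎

**Lemma 4.** *Let $\theta$ be generic, and let a graph network have tangent space $T'\supseteq T_\theta$. For a neuron $v$ of $\theta$, let $R_v$ be the set of neurons of the graph network whose preactivation is a nonzero rational multiple of $z_v$. Then some $u\in R_v$ has $g_u\neq0$.*

*Proof.* Extend the preactivations of $\theta$ to a basis of $V$ modulo constants. Multiply this basis by $2/D$, for a suitable positive integer $D$, and call the result $y$. With $\xi=e^y$, every activation of either network has the form

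$$a_u=\frac{\gamma_u\xi^{n_u}-1}{\gamma_u\xi^{n_u}+1},$$

where $\gamma_u>0$ and $n_u$ is an integer vector. In particular, $a_v=(\xi_v^D-1)/(\xi_v^D+1)$. By Lemma 1 we may treat $x$ and $\xi$ as independent variables.

Fix $\zeta$ with $\zeta^D=-1$, and consider poles at $\xi_v=\zeta$ over the field generated by the other variables. If $a_u$ has such a pole, then $n_u$ involves only $\xi_v$, and taking absolute values gives $\gamma_u=1$. Thus $u\in R_v$, and the pole is simple.

Suppose $g_u=0$ for all $u\in R_v$. We have $\delta_u=(1-a_u^2)g_u$ and $g_u=\sum_wW_{wu}\delta_w$. By backward induction, no $\delta_u$ of the graph network has a pole. Hence elements of $T'$ have at most simple poles.

However, $T_\theta$ contains $(1-a_v^2)g_v$. Since $g_v$ is nonzero and does not involve $\xi_v$, this function has a double pole, a contradiction. ∎

Partition the nonconstant neurons of a graph network into *classes* by equality of preactivations up to sign. Changing the sign of a neuron alters neither the output nor the tangent space. We therefore assume that the preactivations in a class $C$ are equal, and we write $a_C$ and $s_C$.

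**Lemma 5.** *If the output is zero, then $g_C:=\sum_{u\in C}g_u=0$ for every class $C$.*

*Proof.* Put $W_{wC}=\sum_{u\in C}W_{wu}$. This is the coefficient of $a_C$ in $z_w$, so by Lemma 2 it depends only on the function $z_w$. It vanishes if $w$ is constant or is the output, and it has a common value $W_{DC}$ on each class $D$. Therefore

$$g_C=\sum_DW_{DC}\,s_D\,g_D .$$

Order the classes by their first member in a topological order. If $W_{DC}\ne0$, the first member of $D$ has a predecessor in $C$, so $C$ comes before $D$. Backward induction gives $g_C=0$. ∎

## B A lemma for ReLU networks

Let $L\ge2$ and $m\ge12$. Let $\mu$ be the largest even integer at most $m-4$, and put $K=\mu-2$. Let $t$ be an affine function of $x_1$ whose range on the interior of $\Omega$ contains $[0,(L+1)\mu]$. Put $I_l=[l\mu,\,l\mu+K]$.

A *spline* is a continuous function on $[0,K]$ that is affine between consecutive integers, which are its *knots*. A *design* is a family of splines $z_{l,i}$, for $2\le l\le L$ and $0\le i<\mu$, that are nonzero at every knot and negative at $0$ and $K$. Define $F_{l,i}(t)=\sigma(z_{l,i}(t-l\mu))$ on $I_l$, and $F_{l,i}=0$ elsewhere.

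**Lemma 6.** *Fix signs $\varepsilon_i$ and a design $z^*$. On a neighborhood of $z^*$ there is an affine map $z\mapsto\theta(z)$ into the admissible parameters of the ReLU network of width $m$ such that*

$$h(x,\theta(z))=\sum_{l=2}^L\sum_i\varepsilon_iF_{l,i}(t).$$

*The first layer does not depend on $z$. Each layer $l$ contains neurons $(l,i)$, $0\le i<\mu$, such that the following hold for $l\ge2$ and $t\in I_l$.*

1. *Neuron $(l,i)$ has preactivation $z_{l,i}(t-l\mu)$ and backward signal $g=\varepsilon_i$.*
2. *Neuron $(l-1,j)$ has preactivation $t-l\mu-j$. For $0<j<K$, its weight into $(l,i)$ is the change of slope of $z_{l,i}$ at $j$.*
3. *No other preactivation vanishes.*

*Proof.* Put $q_l=(l+1)\mu-1$. Besides the neurons $(l,i)$, layer $l$ has two clocks $\sigma(\pm(t-q_l))$ and two collectors $\chi_l,\chi_l'$. Any remaining neuron has preactivation $1$ and zero outgoing weights. The difference of the clocks makes $t$ available to the next layer.

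With $F_{1,i}=0$, we arrange that

$$a_{l,i}=F_{l,i}+\mathbf 1_{l<L}\;\sigma\big(t-(l+1)\mu-i\big),\qquad \chi_l-\chi_l'=\sum_{l'<l}\sum_i\varepsilon_iF_{l',i}.\tag{3}$$

For $l=1$, give neuron $(1,i)$ the preactivation $t-2\mu-i$, and take $\chi_1=\chi_1'=\sigma(1)$.

Let $l\ge2$. Extend $z_{l,i}$ to a continuous function $\hat z$ on $\mathbb R$ that is constant on $(-\infty,0]$. If $l=L$, make it constant on $[K,\infty)$. If $l<L$, make it affine on $[K,K+1]$ and equal to $s-\mu-i$ for $s\ge K+1$. Then $\hat z(s)=\hat z(0)+\sum_{j=0}^{\mu-1}W_{ij}\sigma(s-j)$, where the $W_{ij}$ are its changes of slope. Give neuron $(l,i)$ the preactivation

$$\hat z(0)+\sum_jW_{ij}\,a_{l-1,j}-\Lambda\,\sigma(q_{l-1}-t).$$

For $t\ge q_{l-1}$ this equals $\hat z(t-l\mu)$. For $t<q_{l-1}$ it is negative if $\Lambda$ is large, because the $F_{l-1,j}$ are bounded and supported in $t\le q_{l-1}-1$. This proves the first identity in (3).

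For the collectors, put

$$\phi=\Lambda_0-\Lambda\,\sigma(t-q_{l-1}),\qquad \psi=\chi_{l-1}-\chi'_{l-1}+\sum_i\varepsilon_ia_{l-1,i},$$

and set $\chi_l=\sigma(\phi+\psi)$ and $\chi_l'=\sigma(\phi)$. Take $\Lambda_0>\sup_t\sum_{l,i}F_{l,i}$ and $\Lambda>\Lambda_0+\mu$. There are three cases.

- For $t\le q_{l-1}$, both collectors are active, and $\psi$ is the required sum.
- For $q_{l-1}\le t\le l\mu$, we have $\psi=0$.
- For $t\ge l\mu$, we have $|\psi|\le\mu(t-l\mu)$, so both preactivations are negative.

This proves the second identity. The output is $\chi_L-\chi_L'+\sum_i\varepsilon_ia_{L,i}$.

The constants $\Lambda_0,\Lambda$ can be fixed on a neighborhood of $z^*$, and then all parameters are affine in $z$. Every preactivation has finitely many zeros in $t$, which gives admissibility. Properties 2 and 3 follow from the formulas. On $I_l$, the neurons $(l',i)$ with $l'>l$ are inactive and the later collectors are active, which gives $g=\varepsilon_i$. ∎

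## C Lower bound for every zero-output trick

We prove Theorem 1. Every nonempty open subset of the domain of $\Theta$ contains a nonempty open set $U$ on which $D\Theta$ has constant rank $\rho$. Differentiating $G(x,\Theta(\theta))=0$ gives $\nabla_\Theta G(x,\Theta(\theta))^\top D\Theta(\theta)=0$. So the tangent space of $G$ has dimension at most $M'-\rho$. It contains $T_\theta$, because the kernels agree. Hence

$$M'\ge\rho+\dim T_\theta\qquad(\theta\in U).\tag{4}$$

By the constant rank theorem, the level sets of $\Theta$ in $U$ are locally slices of dimension $M-\rho$ in $C^1$ coordinates. The kernel $k_\theta$ is constant on each of them.

**Proof of (a).** We claim that the generic parameters with a given kernel lie on countably many lines. Fix one such parameter $\tilde\theta$, and let $\theta$ be another.

By Lemma 4, each $z_v$ is a rational multiple of a preactivation of $\tilde\theta$. By Lemma 3, the functions $z_v$ determine all hidden weights and biases, layer by layer. So there are countably many possibilities for these parameters.

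Next, regard $k_\theta(x,x')$ as a polynomial in the algebraically independent functions $x,a(x),x',a(x')$. For $v$ in the last hidden layer, the coefficient of $a_v(x)^2a_v(x')^2$ is

$$\omega_v^2\;\nabla_\theta z_v(x)\cdot\nabla_\theta z_v(x').$$

The second factor is nonzero and depends only on the hidden parameters. Thus $\omega_v$ is determined up to sign. Only the output bias is free, which proves the claim.

By Fubini's theorem, some slice consists of generic points up to a null subset of that slice. By the claim, its dimension is at most one, so $\rho\ge M-1$. Lemma 3 and (4) give $M'\ge2M-1$.

For equality, omit the output bias from both copies in ASI and add one common output bias, initialized at zero.

**Proof of (b).** Apply Lemma 6 with all $\varepsilon_i=1$ and the following design.

- For $1\le i<\mu$, the spline $z_{l,i}$ equals $-1$ at even knots and $i$ at odd knots.
- The spline $z_{l,0}$ equals $\mu$ at interior even knots and $-1$ at all other knots.

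For each $l$, the zeros of these splines are distinct. Let $\theta^*$ be the resulting parameter.

We mark points in the interior of $\Omega$. Mark one point above each of the $(L-1)(\mu-1)K$ zeros of the functions $z_{l,i}(t-l\mu)$ with $i\ge1$. For each $0<j<K$, also mark $d$ affinely independent points on the hyperplane $t=2\mu+j$, where neuron $(1,j)$ switches. The number of marks is

$$Q=(L-1)(\mu-1)K+d(K-1).$$

At each mark, exactly one preactivation $z_v$ vanishes, and $\partial_tz_v\ne0$. Also $g_v\neq0$ there, because $h$ has a kink. For the second type of mark, the kink exists because some spline is positive at knot $j$, and every spline that is positive there has a strict local maximum there.

For $x$ near a mark and $\theta$ near $\theta^*$, we therefore have $h=A+g_v\sigma(z_v)$, with $A,g_v,z_v$ smooth and $g_v\ne0$. Move each mark in the $t$ direction so that it stays on the zero set of its $z_v$. The positions of the marks define a smooth map $\tau(\theta)\in\mathbb R^Q$. It has three properties near $\theta^*$.

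*First, $D\tau$ is surjective.* Changing a first-layer preactivation by an affine function moves its $d$ marks independently. Changing the design fixes the first layer and moves the other marks independently. Indeed, the zero of a spline $z$ in $(j-1,j)$ is a smooth function, with nonzero derivative, of $\log|z(j)|-\log|z(j-1)|$. These $K$ differences can be varied independently.

*Second, $\dim T_\theta\ge Q$.* A parameter variation produces a function $\dot h$ whose jump at a mark is $\pm g_v\dot z_v=\mp g_v(\partial_tz_v)\dot\tau$. Thus $\dot h=0$ implies $\dot\tau=0$.

*Third, $k_\theta$ determines $\tau$.* The kernel determines $T_\theta$. Near a mark, the zero set of $z_v$ consists exactly of the points near which some element of $T_\theta$ has no continuous version.

Take $U$ in this neighborhood. The submersion $\tau$ is constant on the level sets of $\Theta$, so $\rho\ge Q$. By (4), $M'\ge2Q$. Finally,

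$$Q\ge(L-1)(m-6)(m-7)+d(m-8),\qquad M\le(L-1)(m^2+3m+1)+dm,$$

which gives $Q\ge(1-16/m)M$. ∎

## D Uniqueness of the ASI trick

We prove Theorem 2. Let $E=M-N-1$ be the number of edges of the original network, and let $T'$ be the tangent space of the graph network.

**Counting.** The sets $R_v$ of Lemma 4 are disjoint, by rational independence. By Lemmas 4 and 5, each $R_v$ contains two neurons $v^+,v^-$ in one class, both with nonzero backward signal. Write their common preactivation as $q_vz_v$. This gives $2N$ neurons.

We have $q_vz_v=q_v\sum_pW_{vp}a_p+\text{const}$, with every $W_{vp}\ne0$. By Lemma 2, each of $v^\pm$ has an incoming edge for each predecessor $p$ of $v$. This edge comes from $p$ if $p$ is an input, and otherwise from a neuron with preactivation $\pm z_p$.

If $v$ is in the last hidden layer, each of $v^\pm$ also has an outgoing edge, since its backward signal is nonzero. These edges have not been counted yet. Altogether there are at least $2E$ edges, and hence at least $2E+2N+1=2M-1$ parameters.

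Now assume that equality holds and $L\ge2$. Then the neurons and edges just counted are the only ones.

**The last layer feeds the output.** Let $v$ be in the last hidden layer. By Lemma 2, $\tanh(q_vz_v)$ has coefficient zero in every preactivation and in the output. So the single outgoing edges of $v^+$ and $v^-$ end at the same node, with opposite nonzero weights $c_v$ and $-c_v$.

Suppose this node is a hidden neuron in $R_w$. Then $w\ne v$, since the graph has no loops. In the variables of Lemma 4, the activations in each $R_p$ are rational functions of $\xi_p$ alone.

Set $\xi_w=0$. This makes $\operatorname{sech}^2(q_wz_w)$ vanish, and hence also $g_{v^\pm}$. As in Lemma 4, no element of $T'$ then has a double pole at $\xi_v=\zeta$. But $\omega_v\operatorname{sech}^2z_v\in T_\theta$ is unaffected by the substitution, a contradiction. So the node is the output, and the network is layered.

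**The neurons are exact copies.** Outside the last hidden layer, $q_v=\pm1$ by the counting step. For $v$ in that layer, express $\operatorname{sech}^2z_v$ as an element of $T'$, and fix the variables other than $\xi_v$ at positive values. This writes $\operatorname{sech}^2z_v$ as a combination of $1$, $\tanh(q_vz_v)$ and $\operatorname{sech}^2(q_vz_v)$. Lemma 2 gives $q_v=\pm1$.

After sign changes, all $q_v=1$. By Lemma 2, the incoming weights and the bias of $v^\pm$ are those of $v$, and the output bias is zero.

**The copies separate.** For an edge $p\to v$ between hidden neurons, define $\epsilon_{vp}$ as follows.

- It is $1$ if the new edges are $p^\pm\to v^\pm$.
- It is $-1$ if they are $p^\pm\to v^\mp$.
- It is $0$ if they start at the same neuron.

Since $g_{v^-}=-g_{v^+}$ by Lemma 5,

$$g_{p^+}=\sum_v\epsilon_{vp}W_{vp}\,s_v\,g_{v^+}.$$

Let $p$ be in the first layer. Express $s_pg_p\in T_\theta$ as an element of $T'$, and compare the coefficients of $a_p^2$. This gives $g_p=\lambda_pg_{p^+}$ with $\lambda_p$ affine in $x$. Neither signal involves the variables $x$, so $\lambda_p$ is a nonzero constant.

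Both signals are multilinear in the $s_v$, with one monomial per path. Hence every path $v_1\to\dots\to v_L$ satisfies

$$\lambda_{v_1}\,\epsilon_{v_2v_1}\cdots\epsilon_{v_Lv_{L-1}}\;c_{v_L}/\omega_{v_L}=1.\tag{5}$$

So no $\epsilon$ is zero. Every first-layer neuron is joined to every last-layer neuron, so $|c_v/\omega_v|$ is a constant $c$.

For a hidden neuron $v$, take a path from $v$ to the last hidden layer. Let $\eta_v$ be the product of its signs $\epsilon$ and the sign of its final ratio $c_{v_L}/\omega_{v_L}$. Prefixing a fixed path from the first layer and using (5) shows that $\eta_v$ does not depend on the path. Thus $\epsilon_{vp}=\eta_v\eta_p$.

Exchange the names $v^+$ and $v^-$ whenever $\eta_v=-1$. Then all $\epsilon_{vp}=1$ and all $c_v=c\,\omega_v$, which is the asserted form. ∎

## E Rank of tanh networks with zero output

**Proof of Theorem 3.** Take a parameter with zero output. Let $A_0$ be the span of the $x_j$, and let $A_l$ be the span of the nonconstant activations in layer $l$.

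*Independence of layers.* The spaces $A_0,\dots,A_L$ are linearly independent modulo constants. Indeed, suppose this holds for $A_0,\dots,A_{l-1}$. Preactivations of layer $j$ lie in $A_{j-1}+\mathbb R$, so nonconstant preactivations of different layers up to $l$ are distinct up to sign. Lemma 2 then gives the claim for $A_0,\dots,A_l$.

Thus each class lies in one layer, and $c_l:=\dim A_l$ is the number of classes in layer $l$. Choose for each layer a basis, modulo constants, of the rational span of its preactivations. The union of these bases is rationally independent. By Lemma 1, different layers are rational functions of disjoint sets of independent variables, all independent of $x$. With Lemma 2, this shows that the products

$$\varphi_0\varphi_1\cdots\varphi_L,\qquad \varphi_0\in\{1,x_1,\dots,x_d\},\quad\varphi_l\in\{1\}\cup\{a_C,s_C: C\text{ in layer }l\},\tag{6}$$

are linearly independent.

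*Upper bound.* Let $B_l$ be the span of the $\delta_u$ in layer $l$, with $B_{L+1}=\mathbb R$, and put $r_l=\dim B_l$. Let $H_C$ be the span of the $g_u$ with $u\in C$. Let $H_l^0$ be the corresponding span for the constant neurons of layer $l$. These are subspaces of $B_{l+1}$, and by (6),

$$B_l=H_l^0\oplus\bigoplus_{C\text{ in layer }l}s_CH_C .$$

There are $c_l+1$ summands, so $r_l\le(c_l+1)r_{l+1}$. Lemma 5 gives $\dim H_C\le|C|-1$, so $r_l\le m_l-c_l$. A layer following a constant layer is constant. This proves (2).

The derivatives for layer $l$ span $B_l\cdot(\mathbb R\oplus A_{l-1})$, which has dimension $r_l(c_{l-1}+1)$. By (6) again,

$$T_\theta=\mathbb R\oplus\bigoplus_Cs_CH_C\oplus\bigoplus_{l=1}^{L+1}B_l\cdot A_{l-1}.\tag{7}$$

In layer $l$ we have $\sum_C\dim H_C\le\min(r_l,c_lr_{l+1})$. So the rank is at most (1).

*Construction.* Let $(c_l,r_l)$ satisfy (2). In layer $l$, take $c_l$ *leaders* with preactivations $a+1,\dots,a+c_l$. Here $a$ is the activation of the first leader of the preceding layer, or $x_1$ if $l=1$.

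Take $r_l$ *extra* neurons. Make $\min(r_l,c_lr_{l+1})$ of them copies of leaders, with at most $r_{l+1}$ copies per leader. Give the others preactivation zero; by (2) there are at most $r_{l+1}$ of them. All remaining neurons have zero preactivation and zero outgoing weights.

These preactivations and the zero output prescribe only the first-layer weights, the biases and the class sums $W_{wC}$. The outgoing weights of the extra neurons are free, because the leaders can compensate.

Choose these weights for $l=L,L-1,\dots,1$. At stage $l$, the space $B_{l+1}$ is fixed and has dimension $r_{l+1}$. The signal $g_u$ of an extra neuron can be any element of it. Choose these signals linearly independent within each class, and also among the constant extra neurons.

By Lemma 5, the signal of a leader is minus the sum of those of its copies. Thus $\dim B_l=r_l$ and $\sum_C\dim H_C=\min(r_l,c_lr_{l+1})$. By (7), the rank is (1). ∎

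**Proof of Corollary 1.** Put $\gamma_l=c_l/m$ for $1\le l<L$, and put $\gamma_L=1/2$. By (2), $r_L\le(m+1)/2$. So for $2\le l\le L$, layer $l$ has rank at most $m^2\gamma_{l-1}(1-\gamma_l)+O(m)$. The first and output layers contribute $O(m)$, and $M=(L-1)m^2+O(m)$.

(a) Two consecutive terms satisfy

$$\gamma_{l-1}(1-\gamma_l)+\gamma_l(1-\gamma_{l+1})\le(1-\gamma_l)+\gamma_l=1,$$

and the last term is at most $1/2$. Pairing terms bounds their sum by $(L-1)/2$.

For the converse, let $b=\lceil\sqrt m\rceil$. For $l<L$, take $(c_l,r_l)=(m-b,b)$ if $l$ is odd and $(b,m-b)$ if $l$ is even. Take $c_L=r_L=\lfloor m/2\rfloor$. For large $m$ this satisfies (2), and (1) equals $(L-1)m^2/2-O(m^{3/2})$.

(b) Put $\phi=\pi/(2L)$ and

$$\gamma_l^*=\frac{\sin((l+1)\phi)}{2\cos\phi\,\sin(l\phi)},\qquad\text{so that}\qquad 1-\gamma_l^*=\frac{\sin((l-1)\phi)}{2\cos\phi\,\sin(l\phi)}.$$

Then $\gamma_1^*=1$, $\gamma_L^*=1/2$, and $\gamma^*_{l-1}(1-\gamma_l^*)=1/(4\cos^2\phi)$ for $2\le l\le L$.

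Suppose every $\gamma_{l-1}(1-\gamma_l)$ exceeds this value. Starting from $\gamma_1\le\gamma_1^*$, induction gives $\gamma_l<\gamma_l^*$ for $l\ge2$. This contradicts $\gamma_L=1/2$.

For the converse, take $c_l=\lfloor\gamma_l^*m\rfloor$ and $r_l=\lfloor(1-\gamma_l^*)m\rfloor$. These satisfy (2) for large $m$. ∎

## F Braided initialization

**Proof of Theorem 4(a).** Use the notation of Appendix B, and put $\kappa=\lfloor\sqrt{\mu/2}\rfloor\ge2$. For each *color* $c\in\mathbb Z_\kappa=\{0,\dots,\kappa-1\}$, set

$$\alpha_c=2^{c/\kappa^2},\qquad\beta_c=2^{c/\kappa}.$$

The $\kappa^2$ ratios $\alpha_c/\beta_{c'}$ are distinct.

Index $2\kappa^2$ of the splines by $i=(e,p,q)\in\{0,1\}\times\mathbb Z_\kappa^2$, and give them the signs $\varepsilon_i=(-1)^e$. In every layer, set

$$z_i(2j)=-\alpha_{p+ej},\qquad z_i(2j+1)=\beta_{q+ej}.$$

The remaining splines equal $-1$. Since $K$ is even, this is a design. Apply Lemma 6.

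*The output is zero.* Fix an interval between consecutive knots. For each $e$, the map from $(p,q)$ to the pair of endpoint colors is a bijection. So on this interval, every spline with $e=0$ agrees with exactly one spline with $e=1$, its *partner*. Their contributions cancel.

*Directions from the design.* Differentiating with respect to the design shows that, for each $l\ge2$, the tangent space contains a copy of the image of

$$\Phi(u)=\sum_i\varepsilon_i\mathbf 1_{z_i>0}\,u_i$$

supported on $I_l$. Here $u$ ranges over all $2\kappa^2$-tuples of splines.

Suppose $\Phi(u)=0$. In each interval, different pairs of partners cross zero at different points. Comparing the affine formulas on the two sides of a crossing shows that $u_i=u_{i'}$ on the whole interval whenever $i$ and $i'$ are partners there.

At the knot $2j+1$, the partner of $(1,p,q)$ changes from $(0,p+j,q+j)$ to $(0,p+j+1,q+j)$. So the value of $u_{(0,p,q)}$ at an odd knot does not depend on $p$. Similarly, its value at an interior even knot does not depend on $q$. The values with $e=0$ determine those with $e=1$. Allowing $\kappa^2$ values at each end knot gives

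$$\dim\ker\Phi\le(K-1)\kappa+2\kappa^2 .$$

The domain of $\Phi$ has dimension $2\kappa^2(K+1)$, so $\operatorname{rank}\Phi\ge K(2\kappa^2-\kappa)$.

*Directions from the first layer.* Let $0<j<K$. The signal $\delta_{(1,j)}$ vanishes for $t<2\mu+j$. Partners on $[j,j+1]$ have different values at knot $j-1$, so their weights from neuron $(1,j)$ differ. By Lemma 6, $\delta_{(1,j)}$ therefore jumps at their crossing in $(2\mu+j,\,2\mu+j+1)$.

These $K-1$ signals are thus linearly independent, by triangularity. They are functions of $t$. Their products with $x_2,\dots,x_d$ lie in the tangent space and are independent of all functions of $t$.

Altogether the rank is at least

$$(L-1)K(2\kappa^2-\kappa)+(d-1)(K-1).$$

We have $K\ge m-7$, $\ 2\kappa^2-\kappa=m-O(\sqrt m)$, and $M=(L-1)m(m+1)+(d+2)m+1$. The claim follows with an absolute constant. ∎

**Proof of Theorem 4(b).** Choose knots $t_0<\dots<t_{m+1}$, with $\Omega=[t_0,t_{m+1}]$, that include all kinks of the first layer in $\Omega$. Put $J_j=[t_{j-1},t_j]$. Let $S$ be the space of continuous functions that are affine on each $J_j$, so that $\dim S=m+2$. The output is $b+\sum_i\omega_i\sigma(z_i)$ with $z_i\in S$.

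The derivatives with respect to the second layer lie in the image of

$$\Phi(u)=\sum_i\omega_i\mathbf 1_{z_i>0}\,u_i,\qquad u\in S^m.$$

This also holds where some $z_i$ vanishes on an interval, since a derivative of $\omega_i\sigma(z_i)$ that exists there is zero. There are $3m+1$ other parameters, and $M=m^2+4m+1$. Therefore

$$\dim T_\theta\le M+m-\dim\ker\Phi.\tag{8}$$

*Equations at the knots.* In $J_j$, take the neurons with $\omega_i\neq0$ whose $z_i$ changes sign in the interior, and group them by their zero. The output has no kink, so each group $\Gamma$ satisfies

$$\sum_{i\in\Gamma}\omega_i|z_i'|=0.\tag{9}$$

In particular, $|\Gamma|\ge2$. Impose the equations

$$\sum_{i\in\Gamma}\omega_i\operatorname{sign}(z_i')\,u_i=0\tag{10}$$

at both ends of $J_j$, for all its groups. They make $\Phi(u)$ affine on $J_j$, and two more equations make it vanish there.

For $1\le j\le m$, let $\nu_j$ be the dimension of the space of vectors $(u_i(t_j))_i$ satisfying the equations (10) at $t_j$ from both $J_j$ and $J_{j+1}$. Values at different knots are independent coordinates on $S^m$, so

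$$\dim\ker\Phi\ge\sum_{j=1}^m\nu_j-2(m+1).\tag{11}$$

*Counting pairs.* Let $\pi_j$ be the number of groups of size two in $J_j$, and put $e_j=m-2\pi_j$. There are at most $\pi_j+e_j/3=m/2-e_j/6$ groups. Counting equations gives

$$\nu_j\ge(e_j+e_{j+1})/6 .$$

Form a multigraph on the $m$ neurons whose edges are the pairs of $J_j$ and of $J_{j+1}$. Its components are paths, possibly single vertices, and cycles. The number of paths is

$$m-\pi_j-\pi_{j+1}=(e_j+e_{j+1})/2\le3\nu_j .$$

Each cycle supports a nonzero solution of (10), namely $u_i(t_j)=z_i(t_j)$ on the cycle and zero elsewhere, by (9). So there are at most $\nu_j$ cycles.

By (9), $|\omega_iz_i(t_j)|$ is constant on each component. It therefore takes at most $4\nu_j$ values.

The zero of a pair in $J_j$ is determined by the values of $|\omega_iz_i|$ at the two ends, and different pairs have different zeros. Hence $\pi_j\le16\nu_{j-1}\nu_j$ for $2\le j\le m$. Since the $\nu_j$ are nonnegative integers,

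$$\frac m2=\pi_j+\frac{e_j}2\le16\nu_{j-1}\nu_j+3\nu_j\le7(\nu_{j-1}+\nu_j)^2 .$$

Taking square roots and summing over $j$ gives

$$\sum_{j=1}^m\nu_j\ge\frac{m-1}{2}\sqrt{\frac m{14}}\ge\frac{(m-1)\sqrt m}{8}.$$

By (8) and (11),

$$M-\dim T_\theta\ge\frac{(m-1)\sqrt m}{8}-3m-2\ge\frac{m^{3/2}}{8}-6m .\qquad∎$$
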